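# Consensus Is Easier Than Discord: The Approximability of Choice Set Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding alternatives to a choice set can bring a group together, divide it, or steer it toward one item. Tomlinson and Benson formalized these goals as Agreement, Disagreement, and Promotion, and gave approximation algorithms whose running time is exponential in the size of the group. Here, we determine what can be guaranteed for groups of any size. Under every random utility model, a coin flip that ignores all preferences attains 4/5 of the optimal agreement, and beating this ratio is NP-hard. Discord has no such guarantee, even without context effects. Assuming Almost-ETH, no efficient algorithm can tell a multinomial logit group that some choice set polarizes almost completely from one that is nearly unanimous on every choice set. Under elimination-by-aspects, whose approximability was left open, the same task is NP-hard for just two people. Promotion among $n$ people with context effects is NP-hard to approximate within $n^{1-\delta}$.

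## 1. Influencing large groups through the choice set

Whoever controls the available options has some control over what a group prefers. Tomlinson & Benson (2020) turned this observation into three optimization problems: add alternatives to a base choice set so as to minimize disagreement, maximize disagreement, or promote an item. They studied the multinomial logit (MNL), nested logit (NL), elimination-by-aspects (EBA), and context-dependent random utility (CDM) models.

Their results leave open how much influence can be exerted efficiently. Their hardness proofs use Partition and Subset Sum and only exclude exact solutions. Their approximation algorithms are exponential in the number of individuals, need restrictions for CDM, and do not cover EBA. We therefore do not know whether a planner can find a roughly optimal consensus in a large population. Nor do we know whether complexity obstructs an adversary who would settle for roughly optimal discord.

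We answer both questions, and the answers point in opposite directions (Table 1).

**Consensus has a universal guarantee.** Add every alternative with probability 4/5, and otherwise add none. Under any random utility model, this attains 4/5 of the optimal agreement in expectation (Theorem 7). Under NL and EBA, it is NP-hard to do better, even with full knowledge of all preferences (Theorem 1).

**Discord can be undetectable.** Our main technical result, Theorem 3, concerns MNL individuals and a base set with one item. It is hard to distinguish a group that can be split into two opposed halves from a group that behaves like a single person on every choice set. Thus, even when a completely polarizing intervention exists, an efficient adversary cannot always find one with any noticeable effect.

| | MNL | NL and EBA | CDM |
|---|---|---|---|
| Agreement | disagreement $\Theta(\sqrt{\mathrm{OPT}})$ | ratio exactly $4/5$ | no constant ratio |
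| Disagreement | full gap\* | full gap\*; NP-hard for EBA with $n=2$ | full gap, NP-hard with $n=2$ |
| Promotion | trivial | no ratio $n^{1-\delta}$ | no ratio $n^{1-\delta}$ |

*Table 1. Polynomial-time approximability. "Full gap" means that nearly zero disagreement cannot be distinguished from nearly the largest possible value. Starred entries assume Almost-ETH. The other lower bounds assume P ≠ NP.*

Tomlinson and Benson found restricted models in which exact promotion is easier than exact agreement or disagreement. For approximation in the unrestricted models, the boundary instead separates agreement from the other two problems.

### 1.1 Related work

Complexity as a defense against added candidates goes back to Bartholdi et al. (1992). Assortment optimization is hard to approximate for mixtures of many rankings or logits (Aouad et al., 2018; Désir et al., 2022). Those results concern aggregate revenue and do not control differences between individuals.

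The closest relative of Theorem 3 is the hardness of bipartite expansion (Khot & Saket, 2016), in whose negative instances every large set has a large neighborhood. We need a stronger property, since alternatives can reach nearly everyone and still concentrate their appeal on a minority. The appeal of every large set must be nearly uniform, as in a randomness extractor.

Our construction uses birthday repetition (Aaronson et al., 2014), which Braverman et al. (2017) and Manurangsi (2026) applied to dense subgraphs, the former with an entropy analysis. Lemma 3 is an entropic relative of shadow bounds for colored and flag complexes (Frankl et al., 1988; Frohmader, 2008) and is close in spirit to the work of Chao & Yu (2024). We combine it with a blowing-up argument (Marton, 1986) and with hashing as in the leftover hash lemma (Impagliazzo et al., 1989). Theorems 1 and 5 build on the hardness of agnostically learning monomials (Feldman, 2006; Feldman et al., 2012).

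## 2. Background and preliminaries

There is a set $A$ of $n$ individuals, a base choice set $C$, and a disjoint set $\overline C$ of $m$ alternatives. For $Z\subseteq\overline C$ and $x\in C$, let $p_a^Z(x)$ be the probability that $a$ chooses $x$ from $C\cup Z$. We use the four models as Tomlinson and Benson define them.

**MNL.** Each individual has a positive *weight* (exp-utility) on each item and chooses in proportion to weight.

**CDM.** Each available item adds a *pull* to the utility of each other item. The individual chooses in proportion to the exponentials of the resulting utilities.

**NL.** Each individual has a tree with weighted nodes and items at the leaves. Starting at the root, they repeatedly choose, in proportion to weight, among the children that have an available item below them. Our reductions only use two-level trees, which partition the items into *nests*.

**EBA.** Items have aspects, on which individuals have positive weights. An individual draws, in proportion to weight, an aspect held by some but not all remaining items, and discards the items without it. This repeats until no such aspect exists, and ties are broken uniformly.

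Weights are rational numbers in binary. In reductions, weight 0 stands for a positive weight of polynomial bit length, small enough to have a negligible effect on every $p_a^Z$.

**Regularity.** A model is *regular* if adding items never raises the probability of an item already present. Every model that chooses the top available item of a fixed random ranking is regular, including MNL and EBA (Tversky, 1972). NL is regular because adding items only enlarges the denominators along a path. CDM need not be regular.

**Encoding one model in another.** MNL is a special case of the other three models (Tomlinson & Benson, 2020, Lemma 1). We also need the following, which is based on the preference trees of Tversky & Sattath (1979).

**Lemma 1.** *Given a group of two-level NL individuals and $\eta>0$, we can construct in polynomial time an EBA group in which each choice distribution, on each choice set, is within $\eta$ of the original in $\ell_1$ distance.*

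*Proof.* Give each item a private aspect. For each nest of each individual, create an aspect held by the items in that nest. Individual $a$ gives their own nest aspects the NL nest weights, private aspects $\tau$ times the NL item weights, and all other aspects weight $\tau^2$.

If the remaining items meet several of $a$'s nests, then $a$'s nest aspects dominate the draw, so a nest is selected as in NL. Once the items lie in one nest, its aspect is shared and cannot be drawn. The private aspects then dominate, so an item is selected as in NL. In each step, another kind of aspect is drawn with probability at most $\tau$ times a number of polynomial bit length that does not depend on the choice set. Take $\tau$ small enough. ∎

**Complexity assumptions.** *Almost-ETH* states that for every $\delta>0$, 3SAT with $M$ clauses has no $O(2^{M^{1-\delta}})$-time algorithm. Manurangsi (2026, Hypothesis 3 and Lemma 4) proposed it following the refutation of the Exponential Time Hypothesis. Only Theorem 3 uses it.

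We also use three known results.

* **(F1)** (Dinur, 2007.) There is a constant $\gamma\in(0,1)$ and a polynomial-time map from 3CNF formulas with $M$ clauses to 3CNF formulas with $K=M\operatorname{polylog}M$ clauses that preserves satisfiability. If the input is unsatisfiable, at most $(1-\gamma)K$ output clauses can be satisfied together.
* **(F2)** (Feldman et al., 2012, Theorem 1.1, in the gap form proved there.) For every $\varepsilon>0$, given labeled Boolean examples, it is NP-hard to distinguish whether some monomial agrees with at least a $1-\varepsilon$ fraction of them or no halfspace agrees with more than a $1/2+\varepsilon$ fraction.
* **(F3)** (Chan, 2016.) Let $\kappa=2^r-1\ge3$ and $\varepsilon>0$. Given Boolean constraints, each on $\kappa$ distinct variables and with $\kappa+1$ satisfying assignments, it is NP-hard to distinguish whether the largest satisfiable fraction is at least $1-\varepsilon$ or at most $(\kappa+1)2^{-\kappa}+\varepsilon$.

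It is convenient to restate (F2) in terms of sets. Given lists $\mathcal R$ and $\mathcal B$ of subsets of a ground set, let $r(Z)$ and $b(Z)$ be the fractions of their members that intersect $Z$.

**Lemma 2.** *For every $\eta>0$, it is NP-hard to distinguish (yes) some $Z$ has $r(Z)\le\eta$ and $b(Z)\ge1-\eta$, from (no) every $Z$ has $|r(Z)-b(Z)|\le\eta$.*

*Proof.* Apply (F2) with $\varepsilon=\eta/4$. Represent each example by the set of literals it falsifies, putting positive examples in $\mathcal R$ and negative ones in $\mathcal B$. We may assume the fraction $\pi$ of positive examples is within $\varepsilon$ of $1/2$, since otherwise a constant halfspace rules out the second case of (F2). The monomial with literal set $Z$ has agreement $\pi(1-r(Z))+(1-\pi)b(Z)$, which is within $\varepsilon$ of $\frac12+\frac12(b(Z)-r(Z))$. Both claims follow, since monomials and their negations are halfspaces. ∎

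## 3. Choice set optimization problems

**Agreement and Disagreement.** These problems minimize and maximize, respectively,
$$D(Z)=\sum_{\{a,b\}\subseteq A}\ \sum_{x\in C}|p_a^Z(x)-p_b^Z(x)|$$
over $Z\subseteq\overline C$. To compare groups of different sizes, we use
$$d(Z)=D(Z)/n^2=\tfrac12\,\mathbb E\,\|p_a^Z-p_b^Z\|_1\in[0,1],$$
where $a$ and $b$ are independent uniform members of $A$. Approximation ratios for Agreement refer to the *agreement* $1-d(Z)$.

Let $G_x^Z(t)$ be the fraction of individuals with $p_a^Z(x)>t$. The distance between two numbers is the measure of the thresholds separating them, so
$$d(Z)=\sum_{x\in C}\int_0^1G_x^Z(t)\bigl(1-G_x^Z(t)\bigr)\,dt.\tag{1}$$
When $C=\{x\}$, this gives $d(Z)\le1/4$. Equality holds when half the group always chooses $x$ and the other half never does.

**Promotion.** Given $x^*\in C$, maximize the number of individuals with $p_a^Z(x^*)>p_a^Z(x)$ for all other $x\in C$.

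## 4. Hardness results

### 4.1 Agreement

In our first construction, everyone likes one common item and one private item. The planner wants to draw people away from their private items, but cannot efficiently do so without drawing some of them away from the common item too.

**Theorem 1.** *Under NL and under EBA, for every $\varepsilon>0$, it is NP-hard to distinguish $\min_Zd(Z)\le\varepsilon$ from $\min_Zd(Z)\ge1/5-\varepsilon$. Hence it is NP-hard to approximate Agreement within any constant ratio above $4/5$.*

*Proof.* We reduce from Lemma 2, taking the ground set as $\overline C$. Create an individual $a=(R,B,i)$ for each element of $\mathcal R\times\mathcal B\times\{0,1\}$, and replicate the group until $n\ge1/\eta$. Set $R_a=R$ if $i=1$ and $R_a=\emptyset$ otherwise, and set $B_a=B\setminus R_a$.

Let $C=\{y\}\cup\{x_a:a\in A\}$. Individual $a$ has three nests: $\{y\}\cup R_a$ with weight 4, $\{x_a\}\cup B_a$ with weight 1, and all other items with weight $\eta$. Within nests, base items have weight 1 and alternatives have weight $1/\eta$. Up to $\ell_1$ error $O(\eta)$,
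$$p_a^Z(y)=\tfrac45\,\mathbf 1[Z\cap R_a=\emptyset],\qquad p_a^Z(x_a)=\tfrac15\,\mathbf 1[Z\cap B_a=\emptyset],$$
and all other base items have probability zero.

Write $r=r(Z)$ and $b=b(Z)$. Let $b'$ be the fraction of individuals whose $B_a$ meets $Z$, so $b-r\le b'\le b$. By (1),
$$d(Z)=\tfrac45\cdot\tfrac r2\bigl(1-\tfrac r2\bigr)+\tfrac15\bigl(1-\tfrac1n\bigr)(1-b')\pm O(\eta).$$
In the yes case, some $Z$ makes this $O(\eta)$. In the no case, the first term is at least $r/5$, so every $Z$ has
$$d(Z)\ge\tfrac15(1+r-b)-O(\eta)\ge\tfrac15-O(\eta).$$
Take $\eta$ small enough. Lemma 1 transfers the result to EBA. ∎

MNL groups admit a better guarantee when the optimum is small, namely $2\sqrt{\mathrm{OPT}}$ (Theorem 8). The square root is necessary.

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently small rational $\beta>0$, it is NP-hard under MNL to distinguish $\min_Zd(Z)\le2\beta^2$ from $\min_Zd(Z)\ge c\beta$.*

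*Proof.* We reduce from (F1). Create an alternative $f_v$ for each variable $v$, meaning that $v$ is false. Also create an alternative $(\phi,\sigma)$ for each clause $\phi$ and each satisfying assignment $\sigma$ of its variables. Each clause has at most four *tests*: the set of all its pairs $(\phi,\sigma)$ and, for each of its variables $v$, the set $\{f_v\}\cup\{(\phi,\sigma):\sigma(v)=\text{true}\}$.

A satisfying assignment gives a set $Z$ meeting every test exactly once. Conversely, if $Z$ meets each test of a clause exactly once, the assignment encoded by the $f_v$ satisfies that clause. So in the no case, every $Z$ fails at least a $\gamma/4$ fraction of the tests.

Create one individual per test, and equally many *anchors* whose test is $\{z_0\}$ for a new alternative $z_0$. Let $C=\{y\}\cup\{x_a:a\in A\}$. Individual $a$ has weight $1-\beta$ on $y$, weight $\beta$ on $x_a$, weight $1/\beta-1$ on each member of their test, and weight 0 elsewhere. The probability $s_a$ that $a$ chooses from $C$ is 1 if $Z$ misses their test, $\beta$ if it meets the test once, and at most $2\beta/3$ otherwise.

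In the yes case, we can make every $s_a=\beta$, giving $d\le\beta^2$. In the no case, if $z_0\notin Z$, the anchors' private items contribute at least $\beta/4$ to (1). If $z_0\in Z$, at least a $\gamma/8$ fraction of the group is at $\ell_1$ distance at least $\beta/3$ from every anchor, so $d\ge\gamma\beta/48$. ∎

Without regularity, no constant ratio is possible.

**Proposition 1.** *Under CDM, for every $\varepsilon>0$, it is NP-hard to distinguish $\min_Zd(Z)\le\varepsilon$ from $\min_Zd(Z)\ge1-\varepsilon$.*

*Proof.* We reduce from 3SAT. The alternatives are the variables, and $Z$ is the set of true variables. Take $n\ge2/\varepsilon$. Let $C$ contain $y$ and an item $x_{a,\phi}$ for each individual $a$ and clause $\phi$.

The number $\ell_\phi(Z)$ of true literals in $\phi$ is affine in the indicator vector of $Z$. Pulls can therefore give $x_{a,\phi}$ utility $\Lambda(1-2\ell_\phi(Z))$ for $a$. Give $y$ utility 0 and all remaining items utility $-\Lambda$, where $e^\Lambda=4(|C|+m)/\varepsilon$. With probability at least $1-\varepsilon/4$, each individual chooses $y$ if $Z$ satisfies the formula, and one of their own private items if it does not. Thus $d(Z)\le\varepsilon$ in the first case and $d(Z)\ge(1-1/n)(1-\varepsilon/2)\ge1-\varepsilon$ in the second. ∎

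### 4.2 Disagreement

Recall that $1/4$ is the largest possible value of $d$ when $|C|=1$.

**Theorem 3.** *Assume Almost-ETH. Fix $\delta\in(0,1)$ and let $\varepsilon_n=2^{-(\log_2n)^{1-\delta}}$. No polynomial-time algorithm distinguishes the following cases for an MNL group with $|C|=1$:*

* *(polarizable) some $Z$ has $d(Z)\ge1/4-\varepsilon_n$;*
* *(immune) every $Z$ has $d(Z)\le\varepsilon_n$.*

*The same therefore holds under NL, EBA, and CDM.*

The alternatives will be the independent sets of size $2j$ in a graph. We call a $j$-element subset of an alternative a *half*. The alternatives inside one large independent set share relatively few halves. We first show that, without a large independent set, every comparably large family of alternatives has widely spread halves. We then construct individuals who disagree only when the halves are concentrated.

Below, $H$ denotes entropy in nats.

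**Lemma 3.** *Let $\mathcal F$ be a nonempty family of independent $2j$-sets in a graph with independence number at most $\alpha$. If $Y$ is a uniform half of a uniform member of $\mathcal F$, then*
$$2H(Y)\ge\ln|\mathcal F|+\ln\binom{2j}{j}+\frac{j^2}{\alpha}.$$

*Proof.* List a uniform member of $\mathcal F$ in uniformly random order as $X_1,\dots,X_{2j}$, and let $h_i=H(X_i\mid X_{<i})$. Given $X_{<i}$, the vertices $X_i$ and $X_{i+1}$ have the same distribution, and they are always distinct and nonadjacent.

By the theorem of Motzkin & Straus (1965), two *independent* draws from any vertex distribution are distinct and nonadjacent with probability at most $1-1/\alpha$. A distribution supported on an event of reference probability $\theta$ has relative entropy at least $\ln(1/\theta)$. Therefore
$$h_i-h_{i+1}=I(X_i;X_{i+1}\mid X_{<i})\ge-\ln(1-1/\alpha)\ge1/\alpha.$$
It follows that $\sum_{i\le j}(h_i-h_{i+j})\ge j^2/\alpha$, or equivalently
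$$2H(X_1,\dots,X_j)\ge H(X_1,\dots,X_{2j})+j^2/\alpha.$$
These two entropies are $H(Y)+\ln j!$ and $\ln|\mathcal F|+\ln(2j)!$. ∎

High entropy still allows much of the probability to sit on a few halves, so we need a stronger statement. For a nonempty family $Z$, let $\nu_Z$ be the distribution of a uniform half of a uniform member of $Z$. Take $\gamma$ from (F1), and suppose that $K\ge3$, $j$, and $\varepsilon=e^{-L}$ satisfy
$$j\le\frac{\gamma K}{4},\qquad\ln K\le L\le\Bigl(\frac{\gamma}{60}\Bigr)^2\frac{j^3}{(K\ln K)^2}.\tag{2}$$
In particular, $1\le L\le j$ and $2j+1\le K\le1/\varepsilon$. Write $P=\binom K{2j}$ and $Q=\binom Kj$.

**Lemma 4.** *Consider a graph with $3K$ vertices and independence number at most $(1-\gamma)K$. If $Z$ is a family of at least $\varepsilon^2P$ independent $2j$-sets and $W$ is a family of at most $Q/\varepsilon^4$ sets of size $j$, then $\nu_Z(W)\le2\varepsilon$.*

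*Proof.* Suppose not. Let $\mathcal F$ consist of the members of $Z$ with at least an $\varepsilon$ fraction of their halves in $W$. Then $|\mathcal F|\ge\varepsilon|Z|\ge\varepsilon^3P$. Draw $z$ uniformly from $\mathcal F$ and let $Y$ be a uniform half of $z$. We derive incompatible bounds on $H(Y)$.

For the lower bound, note that
$$P\binom{2j}j=Q^2\prod_{i=0}^{j-1}\frac{K-j-i}{K-i}\ge Q^2\exp\Bigl(-\frac{j^2}{K-2j}\Bigr).$$
Since $K-2j\ge(1-\gamma/2)K$ and $\frac1{1-\gamma}-\frac1{1-\gamma/2}\ge\frac\gamma2$, Lemma 3 gives
$$H(Y)\ge\ln Q-\frac{3L}2+\frac{\gamma j^2}{4K}.\tag{3}$$

For the upper bound, fix $z\in\mathcal F$. For $S\subseteq z$, let
$$f(S)=\min\{|S\triangle y|:y\in W,\ y\subseteq z\}.$$
If $S$ is uniform among all subsets of $z$, then $\Pr(f(S)=0)\ge\varepsilon/(2j+1)\ge\varepsilon^2$. The function $f$ is 1-Lipschitz in $2j$ independent bits, so the bounded differences inequality (McDiarmid, 1989) gives $\Pr(f(S)=0)\le\exp(-(\mathbb Ef(S))^2/j)$. Hence $\mathbb Ef(S)\le\sqrt{2jL}$.

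Adding or deleting random elements turns $S$ into a uniform half, using $\mathbb E\bigl||S|-j\bigr|\le\sqrt{j/2}$ changes on average. Thus $\mathbb Ef(Y)\le3\sqrt{jL}$ for each $z\in\mathcal F$.

Let $Y'$ be a member of $W$ closest to $Y$. We can specify $Y$ by giving $Y'$, the size of $Y\triangle Y'$, and the vertices in $Y\triangle Y'$. Therefore
$$H(Y)\le\ln|W|+\ln(2j+1)+3\sqrt{jL}\,\ln(3K)\le\ln Q+5L+6\sqrt{jL}\,\ln K.\tag{4}$$
Combining (3), (4), and $L\le\sqrt{jL}$, and then applying (2), gives
$$\frac{\gamma j^2}{4K}\le13\sqrt{jL}\,\ln K\le\frac{13\gamma j^2}{60K},$$
a contradiction. ∎

We can now build the group.

*Proof of Theorem 3.* Apply (F1) to a formula with $M$ clauses. We obtain $K$ clauses, each with exactly three literal occurrences after repeating literals if necessary. Form a graph on the $3K$ occurrences, joining two if they share a clause or contradict each other. Its independence number is $K$ in the yes case and at most $(1-\gamma)K$ in the no case. Set
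$$j=\lceil K^{1-\delta/4}\rceil,\qquad\varepsilon=2^{-\lceil K^{1-\delta}\rceil},$$
which satisfy (2) for large $K$.

*The group.* Let $C=\{x\}$, where everyone gives $x$ weight 1. Let $\overline C$ be the family of independent $2j$-sets.

Choose a prime $q$ between $\binom{3K}j/\varepsilon$ and twice that value, and identify the $j$-sets of vertices with distinct elements of $\mathbb F_q$. Fix $T\subseteq\mathbb F_q$ of size $\lfloor\varepsilon q/Q\rfloor$, so that $\rho=|T|/q$ lies in $[\varepsilon/(2Q),\varepsilon/Q]$. For $a=(a_1,a_2)\in\mathbb F_q^2$, let $W_a$ be the family of $j$-sets $y$ with $a_1y+a_2\in T$. For uniform $a$, the events $y\in W_a$ are pairwise independent and have probability $\rho$.

Put $w=1/(\varepsilon P)$. The group has two halves:

* There are $q^2$ *plain* individuals, who give every alternative weight $w$.
* For each $a\in\mathbb F_q^2$ there is a *selective* individual, who gives alternative $z$ weight $w\,\nu_{\{z\}}(W_a)/\rho$.

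Clearly $d(\emptyset)=0$. For nonempty $Z$, let $t=w|Z|$ and $\xi_a=\nu_Z(W_a)/\rho$, so that $\mathbb E\xi_a=1$. Plain individuals choose $x$ with probability $1/(1+t)$. Selective individual $a$ chooses $x$ with probability $1/(1+t\xi_a)$.

*Yes case.* Let $Z$ contain the $P$ alternatives inside an independent set of size $K$. Then $t=1/\varepsilon$, so plain individuals choose $x$ with probability at most $\varepsilon$. These alternatives have only $Q$ halves in total. Thus at least a $1-\rho Q\ge1-\varepsilon$ fraction of selective individuals have $\xi_a=0$ and always choose $x$. Hence $d(Z)\ge(1-\varepsilon)^2/4$.

*No case.* Fix any nonempty $Z$. We have
$$\Bigl|\frac1{1+t\xi_a}-\frac1{1+t}\Bigr|\le\min(t,1)\,|\xi_a-1|.$$
Comparing everyone with a plain individual and using the triangle inequality gives
$$d(Z)\le\tfrac12\min(t,1)\,\mathbb E|\xi_a-1|.$$
If $t\le\varepsilon$, this is at most $\varepsilon$.

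Otherwise $|Z|>\varepsilon^2P$. Let $W=\{y:\nu_Z(y)>\varepsilon^2\rho\}$. Then $|W|\le2Q/\varepsilon^3\le Q/\varepsilon^4$, so $\nu_Z(W)\le2\varepsilon$ by Lemma 4. Now write
$$\xi_a-1=\sum_y\nu_Z(y)\Bigl(\frac{\mathbf 1[y\in W_a]}{\rho}-1\Bigr).$$
The sum over $y\in W$ has expected absolute value at most $2\nu_Z(W)\le4\varepsilon$. The remaining sum has mean zero and, by pairwise independence, variance at most $\sum_{y\notin W}\nu_Z(y)^2/\rho\le\varepsilon^2$. So $\mathbb E|\xi_a-1|\le5\varepsilon$ and $d(Z)\le5\varepsilon/2$.

*Running time.* The construction is deterministic and takes time $2^{O(j\log K)}$. In particular $\log_2n=o(K)$, so $3\varepsilon\le\varepsilon_n$ for large $K$. A polynomial-time distinguisher would therefore solve 3SAT in time $2^{O(M^{1-\delta/5})}$, contradicting Almost-ETH. ∎

A weaker assumption suffices for a constant tolerance. The values $j=\lceil K^{2/3}\ln^2K\rceil$ and $\varepsilon=1/K$ also satisfy (2). So a polynomial-time distinguisher for any fixed tolerance would solve 3SAT in time $2^{M^{2/3}\operatorname{polylog}M}$.

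Assuming only P ≠ NP, we can still exclude every constant approximation ratio.

**Theorem 4.** *Under MNL, Disagreement is NP-hard to approximate within any constant factor, even with $|C|=1$.*

*Proof.* We reduce from (F3), replacing each constraint by the $\kappa+1$ conjunctions that describe its satisfying assignments. Let there be $m$ conjunctions, and put $w=2(\kappa+1)/m$, which we may assume is at most 1. In the yes case, some assignment satisfies at least $1/w$ conjunctions. In the no case, none satisfies more than $2^{1-\kappa}m$.

The conjunctions are the alternatives, and the base item has weight 1. Let $\sigma_{vz}$ be $1$, $-1$, or $0$ according to whether variable $v$ appears positively, negatively, or not at all in $z$. For each variable $v$, create an individual with weight $w(1+\sigma_{vz}/2)$ on $z$. Add equally many plain individuals with weight $w$ on every alternative.

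Let $t=w|Z|$. Individual $v$ has total weight $t_v\in[t/2,3t/2]$ on $Z$, and differs from a plain individual by $|t_v-t|/((1+t)(1+t_v))$. The value $D(Z)$ is between $n/2$ and $n$ times the sum of these differences. Thus $D(Z)/n$ is within absolute constant factors of
$$\Phi(Z)=\frac{w}{(1+t)^2}\sum_v\Bigl|\sum_{z\in Z}\sigma_{vz}\Bigr|=\frac{w}{(1+t)^2}\max_{h}\sum_{z\in Z}\sum_v\sigma_{vz}h_v,$$
where $h$ ranges over $\pm1$ assignments.

In the yes case, take $\lceil1/w\rceil$ simultaneously satisfied conjunctions. Then $t\in[1,2]$ and $\Phi\ge2\kappa/9$.

In the no case, fix $h$ and let $\theta=\kappa^{-1/3}$. Flip each variable independently with probability $(1-\theta)/2$. A conjunction with $\sum_v\sigma_{vz}h_v\ge\theta\kappa$ is then satisfied with probability at least
$$2^{-\kappa}\bigl[(1+\theta)^{1+\theta}(1-\theta)^{1-\theta}\bigr]^{\kappa/2}\ge2^{-\kappa}e^{\theta^2\kappa/2}.$$
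There are therefore at most $2me^{-\theta^2\kappa/2}$ such conjunctions. It follows that every $Z$ has
$$\Phi(Z)\le\theta\kappa+4\kappa(\kappa+1)e^{-\theta^2\kappa/2}=O(\kappa^{2/3}).$$
The gap $\Omega(\kappa^{1/3})$ is unbounded. ∎

With context effects, the full gap is NP-hard for two people. This gives a negative answer to the question of extending Tomlinson and Benson's Disagreement algorithm to EBA. It also shows that their CDM guarantee cannot extend to arbitrary pulls between alternatives.

**Theorem 5.** *Under EBA and under CDM, with $n=2$ and $|C|=1$, it is NP-hard for every $\varepsilon>0$ to distinguish $\max_ZD(Z)\ge1-\varepsilon$ from $\max_ZD(Z)\le\varepsilon$.*

*Proof.* For EBA, we reduce from Lemma 2. The base item $x$ has one private aspect of weight 1. Each member of $\mathcal R$ or $\mathcal B$ is an aspect held by the alternatives it contains. The first individual spreads total weight $\eta^{-1/2}$ evenly over $\mathcal R$ and gives $\mathcal B$ weight 0. The second does the reverse. They choose $x$ with probabilities
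$$\frac1{1+r(Z)/\sqrt\eta}\qquad\text{and}\qquad\frac1{1+b(Z)/\sqrt\eta}.$$
These differ by $1-O(\sqrt\eta)$ for some $Z$ in the yes case, and by at most $\sqrt\eta$ for all $Z$ in the no case.

For CDM, we reduce from deciding whether a graph has an independent set of size $K\ge1$. The $m$ vertices are the alternatives, each with base utility 0. Let $e^\Lambda=2m/\varepsilon$. The first individual has utility $-\Lambda$ for $x$ and no pulls. For the second, $x$ has base utility $-(2K-1)\Lambda$, each alternative pulls $x$ up by $2\Lambda$, and adjacent alternatives pull each other up by $2m\Lambda$.

We have $D(\emptyset)=0$. For nonempty $Z$, the first individual chooses $x$ with probability at most $\varepsilon/2$. For the second, $x$ leads every alternative by at least $\Lambda$ if $Z$ is independent and $|Z|\ge K$. Otherwise, it trails some alternative by at least $\Lambda$. So $D(Z)\ge1-\varepsilon$ in the first case and $D(Z)\le\varepsilon$ in the second. ∎

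### 4.3 Promotion

Under MNL, alternatives never change anyone's favorite base item. Under the other three models, Promotion contains Independent Set.

**Theorem 6.** *Under NL, EBA, and CDM, for every $\delta>0$, Promotion is NP-hard to approximate within $n^{1-\delta}$, even with $|C|=2$.*

*Proof.* Independent Set on $n$ vertices is NP-hard to approximate within $n^{1-\delta}$ (Zuckerman, 2007). Let $C=\{x^*,y\}$, and create one individual and one alternative per vertex. We make individual $v$ favor $x^*$ exactly when $Z$ contains $v$ and none of its neighbors $N(v)$. The individuals who favor $x^*$ then form an independent set, and every independent set arises in this way.

For NL, give $v$ the nest $\{x^*\}\cup N(v)$ with weight 1, the nest $\{y,v\}$ with weight 2, and a nest of all remaining items with weight 1. Alternative $v$ has weight 3, its neighbors have weight 7, and all other items have weight 1. Up to a common factor of $1/3$ or $1/4$:

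* the probability of $x^*$ is 1 if $Z\cap N(v)=\emptyset$ and at most $1/8$ otherwise;
* the probability of $y$ is $1/2$ if $v\in Z$ and 2 otherwise.

This gives the required preferences with a constant margin, so Lemma 1 also handles EBA.

For CDM, give $x^*$ base utility $-1$ and $y$ base utility 0. Alternative $v$ pulls $x^*$ by $+2$, and each neighbor of $v$ pulls it by $-2$. ∎

## 5. Approximation algorithms

Two choice sets suffice to match Theorems 1 and 2. If some intervention yields agreement on base items that people often choose, regularity implies that they already agreed substantially. If it works by making base items unlikely, adding every alternative makes them less likely still.

**Theorem 7.** *For any group with regular choice models and any $Z\subseteq\overline C$,*
$$d(\emptyset)+4\,d(\overline C)\le1+4\,d(Z).$$
*Consequently, adding nothing with probability $1/5$ and everything with probability $4/5$ gives expected agreement at least $4/5$ of the optimum.*

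*Proof.* The vectors $p_a^\emptyset$ are probability distributions on $C$ and dominate $p_a^Z$ entrywise. Hence
$$d(\emptyset)=1-\sum_x\mathbb E\min\bigl(p_a^\emptyset(x),p_b^\emptyset(x)\bigr)\le1-\sum_x\int_0^1G_x^Z(t)^2\,dt.\tag{5}$$
Fix $x$ and $t$, and write $g=G_x^Z(t)$ and $g'=G_x^{\overline C}(t)$. Regularity gives $g'\le g$. We claim that
$$4g'(1-g')-g^2\le4g(1-g).$$
If $g\le1/2$, this holds because $u(1-u)$ increases on $[0,1/2]$. If $g>1/2$, the left side is at most $1-g^2=(1+g)(1-g)\le3g(1-g)$.

Integrating over $t$, summing over $x$, and applying (1) and (5) proves the inequality. Rearranging it gives
$$\tfrac15\bigl(1-d(\emptyset)\bigr)+\tfrac45\bigl(1-d(\overline C)\bigr)\ge\tfrac45\bigl(1-d(Z)\bigr).\qquad∎$$

When choice probabilities can be computed efficiently, as in MNL and NL, we can deterministically return the better of the two sets. For MNL, this also gives a stronger bound near consensus.

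**Theorem 8.** *Under MNL, $\min\{d(\emptyset),d(\overline C)\}\le2\sqrt{\min_Zd(Z)}$.*

*Proof.* Fix $Z$. Under MNL, $p_a^Z=s_ap_a^\emptyset$, where $s_a$ is the probability that $a$ chooses from $C$. Let $\Delta_{ab}=\frac12\|p_a^\emptyset-p_b^\emptyset\|_1$. If $s_a\ge s_b$, then
$$\|p_a^Z-p_b^Z\|_1\ge\sum_x\bigl(s_ap_a^\emptyset(x)-s_ap_b^\emptyset(x)\bigr)_+=s_a\Delta_{ab}.$$
So every pair satisfies $\|p_a^Z-p_b^Z\|_1\ge\max(s_a,s_b)\Delta_{ab}$. The triangle inequality gives $\mathbb E_b\Delta_{ab}\ge d(\emptyset)/2$ for each $a$. Therefore
$$d(Z)\ge\tfrac12\,\mathbb E[s_a\Delta_{ab}]\ge\tfrac14\,d(\emptyset)\,\mathbb Es_a.$$
By regularity, $d(\overline C)\le\mathbb Es_a$. Thus $d(\emptyset)\,d(\overline C)\le4d(Z)$. ∎

## 6. Discussion

Agreement and Disagreement optimize the same function, but their approximability differs sharply. For regular models, a planner who knows nothing about the group already achieves the best worst-case ratio available to an efficient algorithm. An adversary who knows every preference can be unable to find any noticeable discord, even when complete polarization is possible. The same hardness applies to an auditor who wants to certify that a group is safe.

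These are worst-case results, and they do not imply that models fitted to data resist manipulation. Three questions remain. We do not know whether the full gap in Theorem 3, with a constant tolerance, follows from P ≠ NP alone. We have not determined the best constant ratio for Agreement under MNL. Finally, the approximability of NL with a fixed number of individuals and unrestricted trees is still open.

## References

Aaronson, S., Impagliazzo, R., and Moshkovitz, D. AM with multiple Merlins. *CCC*, 2014.

Aouad, A., Farias, V., Levi, R., and Segev, D. The approximability of assortment optimization under ranking preferences. *Operations Research*, 2018.

Bartholdi, J., Tovey, C., and Trick, M. How hard is it to control an election? *Mathematical and Computer Modelling*, 1992.

Braverman, M., Ko, Y. K., Rubinstein, A., and Weinstein, O. ETH hardness for densest-k-subgraph with perfect completeness. *SODA*, 2017.

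Chan, S. O. Approximation resistance from pairwise-independent subgroups. *Journal of the ACM*, 2016.

Chao, T.-W. and Yu, H.-H. H. When entropy meets Turán: new proofs and a hypergraph Turán theorem. Preprint, 2024.

Désir, A., Goyal, V., and Zhang, J. Capacitated assortment optimization: hardness and approximation. *Operations Research*, 2022.

Dinur, I. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.

Feldman, V. Optimal hardness results for maximizing agreements with monomials. *CCC*, 2006.

Feldman, V., Guruswami, V., Raghavendra, P., and Wu, Y. Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing*, 2012. arXiv:1012.0729.

Frankl, P., Füredi, Z., and Kalai, G. Shadows of colored complexes. *Mathematica Scandinavica*, 1988.

Frohmader, A. Face vectors of flag complexes. *Israel Journal of Mathematics*, 2008.

Impagliazzo, R., Levin, L., and Luby, M. Pseudo-random generation from one-way functions. *STOC*, 1989.

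Khot, S. and Saket, R. Hardness of bipartite expansion. *ESA*, 2016.

Manurangsi, P. Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph. arXiv:1611.05991, version of October 2026. Earlier version in *STOC*, 2017.

Marton, K. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

Motzkin, T. S. and Straus, E. G. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 1965.

Tomlinson, K. and Benson, A. R. Choice set optimization under discrete choice models of group decisions. *ICML*, 2020. arXiv:2002.00421.

Tversky, A. Choice by elimination. *Journal of Mathematical Psychology*, 1972.

Tversky, A. and Sattath, S. Preference trees. *Psychological Review*, 1979.

Zuckerman, D. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 2007.
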